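# A Short Proof of Posterior Consistency for Gaussian Copulas with Nonignorable Missing Data and Auxiliary Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Feldman, Reiter, and Kowal (2024). The theorem concerns a Gaussian copula for study variables and their missingness indicators. It asserts that one known intermediate quantile per study variable makes the posterior of the copula correlation consistent. We show that the correlations can be recovered one at a time from observable orthant probabilities of dimension at most four. Consistency then follows from the arithmetic–geometric mean inequality and the law of large numbers for finitely many cell counts. The proof uses neither Doob's theorem nor identification theory for nonignorable missingness. It applies at every positive definite true correlation, with no exceptional set, and gives an exponential bound.

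*Keywords:* Bayesian asymptotics; identifiability; MNAR; orthant probability; selection model

## 1 Introduction

Gaussian copulas describe dependence through the correlation matrix of a latent normal vector, leaving the marginal distributions unrestricted. With complete data, this matrix can be learned from ranks (Hoff, 2007; Murray et al., 2013). When the chance of observing a value depends on the value itself, the observed ranks can be misleading.

Feldman, Reiter, and Kowal (2024), henceforth FRK, address this problem by placing the missingness indicators inside the copula and binning each study variable at externally known quantiles. They call the likelihood of the binned data the extended quantile likelihood (EQL). Their main result, Theorem 2, states that the EQL posterior of the copula correlation is consistent as soon as each variable has one known quantile besides its bounds.

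The only proof of this result that we know is theirs, and it has four stages. Selection-normal distributions are used to describe the missingness mechanism of the binned variables. Two identification theorems of Sadinle and Reiter (2019) are invoked to recover the two-way tables of the complete data. Each correlation is then estimated from its table by polychoric maximum likelihood (Olsson, 1979). Finally, the theorem of Doob (1949) converts these estimators into posterior consistency. This last stage yields the conclusion only outside an unspecified set of prior probability zero.

In this article, we prove the theorem without any of these stages. The key observation is that the complete-data tables are not needed. The event that a variable is observed and falls in its lowest bin is already an orthant for the latent vector. Events of this kind can be ordered so that each involves just one correlation not determined by its predecessors. Since a normal orthant probability is strictly increasing in each correlation, this determines the whole matrix. The binned data take finitely many values, so the posterior can then be bounded directly.

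Our contribution is this ordering and its use for the EQL. The other ingredients are classical, and we prove them in the form required. Monotonicity of orthant probabilities is due to Plackett (1954) and Slepian (1962). Its bivariate case underlies the tetrachoric correlation and is applied to sample selection by Chernozhukov, Fernández-Val, and Luo (2018, Lemma 2.1 and Section 2.2), whose equations contain our identification step for a single study variable. Dolgikh and Potanin (2026) identify multivariate probit models with selection from observable orthant probabilities of subsystems. Their argument relies on variation in continuous regressors, which are absent here. Our posterior bound is a version of the standard argument for discrete data (Freedman, 1963; see also Schwartz, 1965), with a compactness step in the manner of Wald (1949).

Section 2 sets out the model and the likelihood. Section 3 states the identification lemma and the theorem. Section 4 concludes. The appended supplement contains all proofs, together with two examples concerning the hypotheses.

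## 2 Gaussian Copula with Auxiliary Quantiles

Let $Y_1,\dots,Y_p$ be the study variables. Let $R_j=1$ when $Y_j$ is missing and $R_j=0$ otherwise. Throughout, we write $j'=p+j$ for the latent coordinate that governs $R_j$. After centering the latent vector, the model of FRK is

$$
W\sim N_{2p}(0,C),\qquad Y_j=F_j^{-1}\{\Phi(W_j)\},\qquad R_j=\mathbf 1\{W_{j'}+\alpha_j>0\}. \tag{1}
$$

Here $C$ is a correlation matrix, $\alpha\in\mathbb R^p$ is a vector of intercepts, and $F_j$ is the distribution function of $Y_j$.

For each $j$, the analyst knows the quantiles $F_j^{-1}(\tau_j^q)$ at levels

$$
0=\tau_j^1<\tau_j^2<\dots<\tau_j^{m_j}=1,\qquad m_j\ge 3.
$$

The bin $B_j$ of $Y_j$ is the smallest $q\ge1$ with $Y_j\le F_j^{-1}(\tau_j^{q+1})$. The EQL is defined through the correspondence

$$
B_j=q\iff \Phi^{-1}(\tau_j^q)<W_j\le\Phi^{-1}(\tau_j^{q+1}),
\qquad
R_j=0\iff W_{j'}\le-\alpha_j. \tag{2}
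$$

Because $F_j^{-1}(u)\le y$ exactly when $u\le F_j(y)$, (2) holds whenever each intermediate level equals the value of $F_j$ at its cut point. This is automatic for continuous $F_j$. For discrete $F_j$, it is what correct specification of the EQL means. We use the marginals only through (2), so both cases are covered.

The record available for one individual is $X=(X_1,\dots,X_p)$, where $X_j=B_j$ if $R_j=0$ and $X_j=\mathrm{NA}$ otherwise. It takes values in the finite set $\mathcal X=\prod_j\{1,\dots,m_j-1,\mathrm{NA}\}$. Write $\psi=(C,\alpha)$ and $f_x(\psi)=P_\psi(X=x)$. By (2), $f_x(\psi)$ is the probability that $W$ lies in a rectangle. If $N_x$ of the $n$ records equal $x$, the EQL and its posterior under a prior probability $\Pi$ are

$$
L_n(\psi)=\prod_{x\in\mathcal X}f_x(\psi)^{N_x},
\qquad
\Pi_n^*(A)=\frac{\int_A L_n\,d\Pi}{\int L_n\,d\Pi}. \tag{3}
$$

These are equations (12) and (14) of FRK.

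The prior may put mass on or near singular matrices, and on arbitrarily large intercepts. We therefore work on the compact space

$$
\Psi=\{\text{positive semidefinite } 2p\times2p \text{ correlation matrices}\}\times[-\infty,\infty]^p,
$$

on which (2) still defines the probabilities $f_x(\psi)$. Regarding $\Pi$ as a measure on $\Psi$ does not change the posterior.

## 3 Recovering the Copula Correlation

### 3.1 Identification from Observable Orthants

The missingness rates determine the intercepts, since $P_\psi(R_j=0)=\Phi(-\alpha_j)$. The auxiliary quantiles supply a threshold for each study variable. Put

$$
t_j=\Phi^{-1}(\tau_j^2),\qquad t_{j'}=-\alpha_j,
$$

and note that $t_j$ is finite because $m_j\ge3$. By (2),

$$
\{R_j=0\}=\{W_{j'}\le t_{j'}\},\qquad
\{X_j=1\}=\{W_j\le t_j,\ W_{j'}\le t_{j'}\}. \tag{4}
$$

Intersections of these events are orthants, and the record $X$ tells us whether they occur. Table 1 lists the ones we need.

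| Step | Observable event | Coordinates $S$ | New correlation | Other correlations within $S$ |
|---|---|---|---|---|
| 1 | $R_j=0,\ R_k=0$ | $j',k'$ | $C_{j'k'}$ | none |
| 2 | $X_j=1$ | $j,j'$ | $C_{jj'}$ | none |
| 3 | $X_j=1,\ R_k=0$ | $j,j',k'$ | $C_{jk'}$ | $C_{j'k'},\ C_{jj'}$ |
| 4 | $X_j=1,\ X_k=1$ | $j,k,j',k'$ | $C_{jk}$ | $C_{j'k'},\ C_{jj'},\ C_{kk'},\ C_{jk'},\ C_{kj'}$ |

*Table 1: Each event equals $\{W_a\le t_a \text{ for all } a\in S\}$. Step 2 runs over all $j\le p$, and the other steps over all ordered pairs of distinct $j,k\le p$. Every entry in the last column is obtained at an earlier step.*

Reading down the table gives the following lemma.

**Lemma 1.** *Let $\psi_0=(C_0,\alpha_0)$, with $C_0$ positive definite and $\alpha_0\in\mathbb R^p$. If $\psi\in\Psi$ satisfies $f_x(\psi)=f_x(\psi_0)$ for all $x\in\mathcal X$, then $\psi=\psi_0$.*

The competing parameter $\psi$ may lie anywhere in $\Psi$, including its boundary. For this reason, we need no conditions on the tails of the prior.

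### 3.2 Consistency of the Posterior

**Theorem 1** (FRK, Theorem 2). *Let the data be independent draws from (1) at $\psi_0=(C_0,\alpha_0)$, with $C_0$ positive definite and $\alpha_0\in\mathbb R^p$. Let each study variable have $m_j\ge3$ auxiliary quantiles as in Section 2. Assume that $\Pi$ gives positive mass to every neighborhood of $\psi_0$. Then, for every open neighborhood $U$ of $\psi_0$, there are constants $M<\infty$ and $0<\lambda<1$ such that, almost surely,*

$$
\Pi_n^*(\Psi\setminus U)\le M\lambda^n\quad\text{for all sufficiently large } n.
$$

*In particular, $\Pi_n^*(C\in\mathcal B)\to1$ almost surely for every neighborhood $\mathcal B$ of $C_0$.*

The last sentence is the conclusion of FRK. Our statement makes explicit two conventions that are implicit in theirs.

First, FRK require a prior that is positive on all correlation matrices, and their statement does not mention the prior on $\alpha$. Their requirement implies ours if $\alpha$ is known. It also does so if the conditional prior of $\alpha$ given the correlation parameters has full support, as it does for the normal priors in their Section E. The parameterization used to induce the prior on $C$ is immaterial.

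Second, FRK define their likelihood through the density of the latent normal vector, which presupposes a positive definite correlation. Section C of the supplement shows that the conclusion can fail if either convention is dropped.

## 4 Concluding Remarks

The proof isolates the role of the auxiliary information. A known quantile fixes one latent threshold for a study variable, just as the missingness rate fixes the threshold for its indicator. Once the thresholds are fixed, the $p(2p-1)$ probabilities in Table 1 form a triangular system for the $p(2p-1)$ correlations. Additional quantiles enter the likelihood but are not needed for identification.

Like the theorem of FRK, Theorem 1 concerns the EQL with fixed $p$, a correctly specified copula, and correct quantiles. We do not treat their hybrid likelihood, which adds order constraints across individuals and so does not have the product form (3).

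---

# Supplement

## A Introduction

Section B proves Lemma 1 and Theorem 1. Section C gives the two examples mentioned in Section 3.2, which play no part in the proofs.

## B Proofs of Results in the Main Text

We begin with two standard facts about normal probabilities.

**Continuity.** *The $N_d(0,\Sigma)$ probability of a rectangle is jointly continuous in the correlation matrix $\Sigma$, singular or not, and the endpoints, which may be infinite.*

To see this, represent the vector as $\Sigma^{1/2}\xi$ with $\xi\sim N_d(0,I)$. This representation is continuous in $\Sigma$. Each coordinate is standard normal, so it almost surely avoids any given endpoints. Along a convergent sequence of matrices and endpoints, the indicators of the rectangles therefore converge almost surely, and bounded convergence applies. In particular, each $f_x$ is continuous on $\Psi$.

The second fact is the monotonicity of Plackett (1954) and Slepian (1962). Write $\Phi_\Sigma$ for the distribution function of $N_d(0,\Sigma)$.

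**Lemma 2.** *Let $\Sigma_0$ and $\Sigma_1$ be $d\times d$ correlation matrices that differ in exactly one symmetric pair of entries, with $\Sigma_0$ positive definite. Then $\Phi_{\Sigma_0}(t)\ne\Phi_{\Sigma_1}(t)$ for every $t\in\mathbb R^d$.*

*Proof.* Relabel so that $\delta=(\Sigma_1-\Sigma_0)_{12}\ne0$. For $0\le s<1$, the matrix $\Sigma_s=(1-s)\Sigma_0+s\Sigma_1$ is positive definite, and the corresponding normal density is

$$
\phi_s(w)=(2\pi)^{-d}\int\exp\!\big(-iu^\top w-\tfrac12u^\top\Sigma_su\big)\,du.
$$

The operators $\partial_s$ and $\delta\,\partial_{w_1}\partial_{w_2}$ both multiply the integrand by $-\delta u_1u_2$. Hence $\partial_s\phi_s=\delta\,\partial_{w_1}\partial_{w_2}\phi_s$. Integrating over $\{w\le t\}$ gives

$$
\frac{d}{ds}\Phi_{\Sigma_s}(t)
=\delta\int_{-\infty}^{t_3}\!\cdots\!\int_{-\infty}^{t_d}\phi_s(t_1,t_2,w_3,\dots,w_d)\,dw_d\cdots dw_3,
$$

where for $d=2$ the integral means $\phi_s(t_1,t_2)$. Gaussian decay, uniform for $s$ in compact subsets of $[0,1)$, justifies differentiating under the integrals and removes the boundary terms at $-\infty$.

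The last integral is positive, so $\Phi_{\Sigma_s}(t)$ is strictly monotone in $s$ on $[0,1)$. By continuity, it is strictly monotone on $[0,1]$. ∎

**Proof of Lemma 1.** By assumption, $X$ has the same law under $\psi=(C,\alpha)$ and $\psi_0$. Comparing the probabilities of $\{R_j=0\}$ gives $\Phi(-\alpha_j)=\Phi(-\alpha_{0,j})$ for every $j$, so $\alpha=\alpha_0$. The thresholds $t_1,\dots,t_{2p}$ in (4) are thus finite and common to both parameters.

Each event in Table 1 is determined by $X$. For each set $S$ in the table, we therefore have

$$
\Phi_{C_S}(t_S)=\Phi_{(C_0)_S}(t_S), \tag{5}
$$

where the subscript $S$ selects a principal submatrix or a subvector. The matrix $(C_0)_S$ is positive definite.

Take the four steps in order. At each step, $C$ and $C_0$ agree on the entries in the last column, by the earlier steps. So $C_S$ and $(C_0)_S$ can differ only in the new correlation. By (5) and Lemma 2, they agree there too.

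Step 1 covers all pairs of indicators. Steps 2 and 3 cover all pairs consisting of a study variable and an indicator. Step 4 covers all pairs of study variables. Hence $C=C_0$. ∎

**Proof of Theorem 1.** Put $f_x^0=f_x(\psi_0)$. Each $f_x^0$ is positive, because $C_0$ is positive definite and the rectangle for $x$ has nonempty interior. Define the continuous function

$$
H(\psi)=\prod_{x\in\mathcal X}f_x(\psi)^{f_x^0},\qquad\psi\in\Psi.
$$

By the weighted arithmetic–geometric mean inequality,

$$
\frac{H(\psi)}{H(\psi_0)}=\prod_x\left(\frac{f_x(\psi)}{f_x^0}\right)^{f_x^0}\le\sum_xf_x(\psi)=1.
$$

Equality requires all the ratios to be equal, and hence equal to one. By Lemma 1, $\psi_0$ is the only maximizer of $H$.

The set $K=\Psi\setminus U$ is compact and omits $\psi_0$. We can therefore choose $0<a<b<H(\psi_0)$ with $H\le a$ on $K$. The set $V=\{H>b\}$ is an open neighborhood of $\psi_0$, so $\Pi(V)>0$. Fix $\epsilon\in(0,1)$ small enough that $\lambda=a^{1-\epsilon}/b^{1+\epsilon}<1$.

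Since $\mathcal X$ is finite, the strong law of large numbers shows that almost surely, for all large $n$,

$$
(1-\epsilon)nf_x^0\le N_x\le(1+\epsilon)nf_x^0\qquad\text{for every }x\in\mathcal X.
$$

Because $0\le f_x\le1$, it follows that $H^{(1+\epsilon)n}\le L_n\le H^{(1-\epsilon)n}$ on all of $\Psi$. Consequently,

$$
\Pi_n^*(K)\le\frac{\int_KL_n\,d\Pi}{\int_VL_n\,d\Pi}
\le\frac{a^{(1-\epsilon)n}}{b^{(1+\epsilon)n}\,\Pi(V)}
=\frac{\lambda^n}{\Pi(V)}.
$$

This is the stated bound, with $M=1/\Pi(V)$. For the final assertion, take $U$ to be the set of $\psi$ whose correlation matrix lies in the interior of $\mathcal B$. ∎

## C Examples Concerning the Hypotheses

**A singular true correlation.** Let $p=2$ and $\alpha_0=0$. Let $W_4=-W_3$, and let $(W_1,W_2)$ be independent of $W_3$ with correlation $\rho$. Almost surely, exactly one study variable is observed, and which one is independent of $(Y_1,Y_2)$. The law of $X$ is then the same for every $\rho$. No posterior can be consistent at two different values of $\rho$, so the theorem does not extend to all singular $C_0$.

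**A prior that excludes the true intercept.** Let $p=1$, with the median as the only intermediate quantile. Let the prior fix $\alpha=0$ and make $\rho=C_{12}$ uniform on $[-1,1]$. The EQL is then proportional to $g(\rho)^{N_1}\{1-g(\rho)\}^{N_2}$, where

$$
g(\rho)=P_\rho(W_1\le0\mid W_2\le0)=\tfrac12+\tfrac1\pi\arcsin\rho.
$$

This is a binomial likelihood with a prior of full support. The posterior of $g(\rho)$ therefore concentrates at the limit of $N_1/(N_1+N_2)$, which is $P_{\rho_0}(W_1\le0\mid W_2\le-\alpha_0)$.

Suppose $0<\rho_0<1$ and $\alpha_0\ne0$. Then $P_{\rho_0}(W_1\le0\mid W_2=w)$ is strictly decreasing in $w$, so this limit differs from $g(\rho_0)$. The posterior of $\rho$ is inconsistent, although its prior density is positive everywhere.
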